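# A Short Convergence Proof for State-Decomposition Push-sum on Strongly Connected Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract—** State-decomposition push-sum, due to Chen, Huang, Ding, Dey and Shi, lets the nodes of a directed network average their initial values while each node transmits only part of its state. Its main guarantee is that, on a fixed strongly connected digraph with the prescribed random weights, both substate ratios of every node converge to the exact average with probability one. Neither the weights nor the denominators of these ratios stay bounded away from zero. In this paper, we prove the guarantee from a one-line matrix inequality. It shows that every $N+1$ iterations of an $N$-node network multiply the largest error by at most $1-\epsilon$, where $\epsilon$ is the smallest entry of the product of their update matrices. The proof needs no coefficient of ergodicity, no lower bound on the denominators and no separate identification of the limit. For independently drawn weights, it also gives an explicit exponential rate.

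## I. INTRODUCTION

Computing an average over a network is a basic step in distributed estimation, optimization and control. When links are one-way, the standard method is the push-sum algorithm of Kempe et al. [1], in which each node estimates the average by a ratio of two linearly updated variables. Its messages reveal the initial values, which may be confidential. For undirected graphs, Wang [2] hid the initial values by splitting each state into an exchanged and a reserved part. Chen et al. [3] carried this idea over to push-sum. Their main theorem [3, Theorem 1] asserts that the resulting algorithm still reaches the exact average with probability one.

There are several ways to prove results of this kind. Bénézit et al. [4] and Rezaienia et al. [5] combined three facts: the matrix products are weakly ergodic, the denominators exceed a fixed level infinitely often, and an error bound is monotone. Olshevsky et al. [6] rescaled the iteration into a row-stochastic one and bounded its entries through a lower bound on the denominators. Gerencsér and Gerencsér [7] obtained sharp rates from Oseledets' theorem, and Gerencsér and Szemerédi [8] extended them to networks with buffers. Closest to our argument, Gerencsér and Hendrickx [9] contracted the range of the ratios by following the influence of the node with the largest denominator.

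For the algorithm of [3], a proof must deal with the following difficulties:

1) **Arbitrarily small weights:** The weights are redrawn at every iteration and have no positive lower bound.
2) **Arbitrarily small denominators:** A numerator error that tends to zero does not by itself make the ratio converge.
3) **No limiting matrix:** The product of the update matrices almost surely fails to converge.

The argument in [3] passes over these points (see Remark 1). In this paper, we avoid all three by comparing the numerator error with the denominator entry by entry. Our contributions, all for fixed strongly connected digraphs, are as follows:

1) We give a short, self-contained proof of the full convergence theorem of [3] (**Lemma 1** and **Theorem 1**).
2) For independent draws, we read an explicit, though conservative, exponential rate off the same proof (**Theorem 2**). The rate was left as future work in [3].
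3) As a complement, we condense the two results of [3] on honest-but-curious nodes and add an error bound to one of them (**Theorem 3**). We do not treat the eavesdropper result of [3].

*Notations:* $\mathbf 1$ is the all-ones vector. Absolute values of vectors and inequalities between vectors are taken entrywise. $U(a,b)$ is the uniform distribution on $(a,b)$, and $\mathcal N(0,M)$ is the centred Gaussian distribution with variance $M$. A matrix is column-stochastic if it is nonnegative and each of its columns sums to one.

## II. PRELIMINARIES

### A. Network Model

Let $G$ be a digraph without self-loops on $\mathcal V=\{1,\dots,N\}$. Node $i$ receives from the set $N_i^{in}$ and sends to the set $N_i^{out}$. It holds a private value $x_i(0)\in\mathbb R$, and the goal is to compute $\bar x=\frac1N\sum_i x_i(0)$.

**Assumption 1:** $G$ is fixed and strongly connected, and $N\ge2$.

### B. State-Decomposition Push-sum Algorithm

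We recall [3, Algorithm 3]. Node $i$ keeps exchanged substates $x^\alpha_{i,l}$ and reserved substates $x^\beta_{i,l}$, where $l=1$ marks numerators and $l=2$ marks denominators. A constant $M>0$ is given. All draws are independent, except in Remark 3, where this is relaxed.

---

**Algorithm 1** State-Decomposition Push-sum [3]

**Initialization:** Node $i$ draws $x^\alpha_{i,1}(0)$ from $U(-M,M)$ and sets
$$x^\beta_{i,1}(0)=2x_i(0)-x^\alpha_{i,1}(0),\qquad x^\alpha_{i,2}(0)=0,\qquad x^\beta_{i,2}(0)=2.$$

**Weight generation:** At iteration $k$, node $i$ draws one number for each of the weights $\alpha_i(k)$ and $p_{ji}(k)$, $j\in N_i^{out}\cup\{i\}$. The distribution is $\mathcal N(0,M)$ for $k=0$ and $U(0,1)$ for $k\ge1$. The weights are these numbers divided by their sum. All other $p_{ji}(k)$ are zero.

**State update:** Node $i$ sends $p_{ji}(k)x^\alpha_{i,l}(k)$, $l=1,2$, to each $j\in N_i^{out}$ and computes
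$$
\begin{aligned}
x^\alpha_{i,l}(k+1)&=\sum_{j\in N_i^{in}\cup\{i\}}p_{ij}(k)x^\alpha_{j,l}(k)+x^\beta_{i,l}(k),\\
x^\beta_{i,l}(k+1)&=\alpha_i(k)x^\alpha_{i,l}(k).
\end{aligned}\tag{1}
$$
Its estimate is $\hat x_i^{ave}(k+1)=x^\alpha_{i,1}(k+1)/x^\alpha_{i,2}(k+1)$.

---

We discard the null event on which a normalizing sum at $k=0$ vanishes.

## III. ANALYSIS OF THE ALGORITHM

### A. Convergence Analysis

Stack the substates as $\boldsymbol x_l=[x^\alpha_{1,l},\dots,x^\alpha_{N,l},x^\beta_{1,l},\dots,x^\beta_{N,l}]^\top$, and call the $2N$ indices $1^\alpha,\dots,N^\alpha,1^\beta,\dots,N^\beta$. Then (1) reads
$$
\boldsymbol x_l(k+1)=\hat{\boldsymbol P}(k)\boldsymbol x_l(k),\qquad
\hat{\boldsymbol P}(k)=\begin{bmatrix}[p_{ij}(k)]&\boldsymbol I\\ \operatorname{diag}(\alpha_i(k))&\boldsymbol 0\end{bmatrix}.\tag{2}
$$
The columns of $\hat{\boldsymbol P}(k)$ sum to one for all $k\ge0$, and its entries are nonnegative for $k\ge1$. Whatever the weights at $k=0$, we have $x^\alpha_{i,2}(1)=2$ and $x^\beta_{i,2}(1)=0$. Since $p_{ii}(k),\alpha_i(k)>0$ for $k\geq1$, it follows from (1) that $\boldsymbol x_2(k)>0$ for all $k\ge2$.

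**Definition 1:** The numerator error is $\boldsymbol d(k)=\boldsymbol x_1(k)-\bar x\,\boldsymbol x_2(k)$. For $k\ge2$, the largest ratio error is
$$e(k)=\max_r\left|\frac{[\boldsymbol x_1(k)]_r}{[\boldsymbol x_2(k)]_r}-\bar x\right|.$$
Equivalently, $e(k)$ is the least number such that $|\boldsymbol d(k)|\le e(k)\,\boldsymbol x_2(k)$.

**Lemma 1:** Let all entries of a matrix $\boldsymbol W$ lie in $[\epsilon,1]$, where $\epsilon\ge0$. If $\mathbf 1^\top\boldsymbol d=0$, then
$$|\boldsymbol W\boldsymbol d|\le(1-\epsilon)\,\boldsymbol W|\boldsymbol d|.$$

*Proof:* Since $0\le W_{rs}-\epsilon\le(1-\epsilon)W_{rs}$,
$$\Big|\sum_sW_{rs}d_s\Big|=\Big|\sum_s(W_{rs}-\epsilon)d_s\Big|\le(1-\epsilon)\sum_sW_{rs}|d_s|.\qquad\blacksquare$$

We can now prove the main theorem of [3].

**Theorem 1:** Under Assumption 1 and Algorithm 1, with probability one, every node $i$ satisfies
$$\lim_{k\to\infty}\hat x_i^{ave}(k)=\lim_{k\to\infty}\frac{x^\beta_{i,1}(k)}{x^\beta_{i,2}(k)}=\bar x.$$

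*Proof:* We must show that $e(k)\to0$. For $k\ge2$, let $\epsilon_k$ be the smallest entry of the column-stochastic matrix
$$\boldsymbol W_k=\hat{\boldsymbol P}(k+N)\cdots\hat{\boldsymbol P}(k).$$

*Step 1: $\epsilon_k>0$.* Each factor has positive entries for the moves $i^\alpha\to i^\beta$, $i^\beta\to i^\alpha$, and $i^\alpha\to j^\alpha$ with $j\in N_i^{out}\cup\{i\}$. From either index of node $i$, one move reaches $i^\alpha$. By strong connectivity, $N-1$ further moves reach any $j^\alpha$, standing still when necessary. One last move reaches either index of node $j$. Hence every entry of $\boldsymbol W_k$ is positive.

*Step 2: Contraction.* The initialization gives $\mathbf 1^\top\boldsymbol d(0)=2N\bar x-2N\bar x=0$. The vector $\boldsymbol d(k)$ obeys the recursion (2), which preserves sums, so $\mathbf 1^\top\boldsymbol d(k)=0$ for all $k$. By Lemma 1, for $k\ge2$,
$$|\boldsymbol d(k+N+1)|\le(1-\epsilon_k)\boldsymbol W_k|\boldsymbol d(k)|\le(1-\epsilon_k)\,e(k)\,\boldsymbol x_2(k+N+1),$$
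that is,
$$e(k+N+1)\le(1-\epsilon_k)\,e(k).\tag{3}$$
The same computation with $\hat{\boldsymbol P}(k)$ and $\epsilon=0$ gives $e(k+1)\le e(k)$.

*Step 3: The limit.* Thus $e(k)$ decreases to some $e_\infty\ge0$, and (3) gives
$$\epsilon_k\,e_\infty\le e(k)-e(k+N+1)\to0.$$
So $e_\infty>0$ forces $\epsilon_k\to0$. The $\epsilon_k$ all have the same distribution, so for every $\delta>0$ Fatou's lemma yields
$$\Pr(e_\infty>0)\le\liminf_{k\to\infty}\Pr(\epsilon_k<\delta)=\Pr(\epsilon_2<\delta).\tag{4}$$
By Step 1, the right side tends to zero as $\delta\downarrow0$. $\blacksquare$

**Remark 1:** The proof in the arXiv version of [3] treats the smallest weight as a constant, although its infimum over time is almost surely zero. It then takes a limit $\boldsymbol v\mathbf 1^\top$ of $\hat{\boldsymbol P}(k)\cdots\hat{\boldsymbol P}(1)$ and divides by the entries of $\boldsymbol v$. If this limit existed, $\boldsymbol x_2(k)$ would converge, and some $x^\alpha_{i,2}(k)$ would have a positive limit by (1) and $\mathbf 1^\top\boldsymbol x_2(k)=2N$. The nondegenerate i.i.d. sequence $\alpha_i(k)=x^\beta_{i,2}(k+1)/x^\alpha_{i,2}(k)$ would then converge, which has probability zero. Finally, $x^\beta_{i,2}(k+1)\le2N\alpha_i(k)$ shows that denominators almost surely come arbitrarily close to zero. Theorem 1 confirms that the statement in [3] is nevertheless correct.

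**Remark 2:** Subtracting a constant from a matrix that acts on a zero-sum vector is the classical device of Markov and Doeblin (see [10]). It is usually used to contract the norm $\|\boldsymbol d\|_1$, after which one must still divide by a small denominator. Lemma 1 keeps $\boldsymbol W$ on the right side, so the bound evolves exactly as the denominator does, and the division costs nothing. The monotonicity of the ratio errors is known [4], [9], and $e(k)$ is an analogue of the relative-sup distance for Markov chains [11].

### B. Convergence Rate

Exponential convergence of ratio consensus is known in broad settings [7], [9]. Here an explicit exponent follows from (3).

**Theorem 2:** Under Assumption 1 and Algorithm 1 with independent draws, with probability one,
$$\limsup_{k\to\infty}\frac{\ln e(k)}k\le-\frac{\mathbb E[\epsilon_2]}{N+1}\le-(N+1)^{-(3N+4)},$$
where $\ln0=-\infty$.

*Proof:* Put $t=\lfloor(k-2)/(N+1)\rfloor$. Monotonicity and (3) give
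$$e(k)\le e(2)\exp\Big(-\sum_{s=0}^{t-1}\epsilon_{2+s(N+1)}\Big).$$
The summands are bounded and i.i.d., since they depend on disjoint sets of iterations. The strong law of large numbers gives the first inequality.

Let $u(s)$ be the smallest number drawn in the network at iteration $s\ge1$. Each node draws at most $N+1$ numbers, so every positive entry of $\hat{\boldsymbol P}(s)$ is at least $u(s)/(N+1)$. The paths of Step 1 therefore give
$$\epsilon_k\ge\prod_{s=k}^{k+N}\frac{u(s)}{N+1}.\tag{5}$$
As the minimum of $m\le N(N+1)$ independent uniform numbers, $u(s)$ has mean $1/(m+1)\ge(N+1)^{-2}$. The factors in (5) are independent, so $\mathbb E[\epsilon_2]\ge(N+1)^{-3(N+1)}$. $\blacksquare$

**Remark 3:** Theorem 1 does not need independence. Suppose only that each node's weights at $k=0$ sum to one and that each later draw has marginal distribution $U(0,1)$. By (5), $\epsilon_k<\delta$ requires one of at most $N(N+1)^2$ draws to fall below $(N+1)\delta^{1/(N+1)}$. Hence $\Pr(\epsilon_k<\delta)\le N(N+1)^3\delta^{1/(N+1)}$ for every $k\ge2$, and this bound replaces the equality in (4).

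### C. Privacy Against Honest-but-Curious Nodes

This subsection is not needed for the results above. It recovers [3, Theorems 2 and 3] with the constructions of that paper. We merge the two cases of the first proof, cover a zero initial substate, and make the second proof quantitative.

Let $\mathcal A\subset\mathcal V$ be a set of nodes that follow Algorithm 1 and pool their data. Their *view* consists of their own substates, their own weights and the messages they receive.

**Definition 2** ([3]): The privacy of a node $i\notin\mathcal A$ is preserved if, for every feasible view over a finite horizon, the values of $x_i(0)$ consistent with that view form a set of infinite diameter.

**Theorem 3:** Under Assumption 1 and Algorithm 1, let $i\notin\mathcal A$.

1) If $N_i^{in}\cup N_i^{out}\not\subseteq\mathcal A$, the privacy of node $i$ is preserved.
2) Otherwise, at each $k\ge2$, the set $\mathcal A$ can compute $x_i(0)$ with error at most $2Ne(k)$, which tends to zero with probability one.

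*Proof:* 1) Choose a link from $a$ to $b$ with $i\in\{a,b\}$ and $a,b\notin\mathcal A$, and fix an execution that produces the view. Any real weights summing to one are feasible at $k=0$.

We may assume that $y=x^\alpha_{a,1}(0)\ne0$. Indeed, if $y=0$, move $M/2$ from $x^\beta_{a,1}(0)$ to $x^\alpha_{a,1}(0)$, set $p_{aa}(0)=1$, and set the other weights of $a$ at $k=0$ to zero. This changes no message and no state at time $1$.

Given $c\in\mathbb R$, move $2c$ from $x^\beta_{b,1}(0)$ to $x^\beta_{a,1}(0)$, and move $2c/y$ from $p_{aa}(0)$ to $p_{ba}(0)$. For $l=1$ these changes cancel in (1). For $l=2$ they have no effect, since $x^\alpha_{a,2}(0)=0$. So all states from time $1$ on are unchanged, and the only altered message goes from $a$ to $b$. The view is the same, while $x_i(0)$ has shifted by the arbitrary amount $\pm c$.

2) Put $z_l=x^\alpha_{i,l}+x^\beta_{i,l}$, so that $z_1(0)=2x_i(0)$ and $z_2(0)=2$. By (1), $F_l(k)=z_l(k)-z_l(0)$ is the total that node $i$ has received minus the total that it has sent, so $\mathcal A$ knows it. For any $a\in\mathcal A$, the set $\mathcal A$ can therefore compute
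$$\xi(k)=\tfrac12\big[\hat x_a^{ave}(k)\,(2+F_2(k))-F_1(k)\big].$$
Since $|\hat x_a^{ave}(k)-\bar x|\le e(k)$ and $|z_1(k)-\bar xz_2(k)|\le e(k)z_2(k)$,
$$|\xi(k)-x_i(0)|=\tfrac12\big|\hat x_a^{ave}(k)z_2(k)-z_1(k)\big|\le e(k)z_2(k)\le2Ne(k).$$
Theorem 1 completes the proof. $\blacksquare$

## IV. COMPARISON WITH EXISTING PROOFS

Table I lists the steps on which the existing convergence arguments rely. The works [4]–[9] cover other models, including changing graphs and packet loss, so we compare the structure of the arguments and not their length.

**TABLE I.** Steps used in convergence proofs for push-sum

| | ours | [3] | [4], [5] | [6] | [7], [8] | [9] |
|---|---|---|---|---|---|---|
| asymptotics of the full matrix product | no | yes | yes | no | yes | no |
| lower bounds on all denominators | no | omitted | yes | yes | yes | no |
| state-dependent rescaling or choice of a source node | no | no | no | yes | no | yes |
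| agreement first, value of the limit afterwards | no | no | no | yes | yes | yes |

The argument of [9, Section 4.1] already avoids a lower bound on all denominators. Adapted to Algorithm 1, it would select the index with the largest denominator in each block, estimate the largest and the smallest ratio against the ratio at that index, and add the two estimates. This contracts the range by $1-\epsilon_k/(2N)$, and conservation of the sums then identifies the limit. We use conservation at the start, in the form $\mathbf 1^\top\boldsymbol d=0$. Lemma 1 then replaces all of these steps, supplies the monotonicity as well, and contracts the distance to $\bar x$ itself by $1-\epsilon_k$. The price is that our argument needs conserved sums, so it does not cover the lost packets treated in [9].

## V. CONCLUSION AND FUTURE WORK

We proved that state-decomposition push-sum reaches the exact average with probability one on every fixed strongly connected digraph. The proof consists of one entrywise inequality, a path of length $N+1$ and Fatou's lemma. For independent draws, it also yields an exponential rate. That rate uses only the smallest entry of a matrix product, and an explicit bound that reflects the topology of the graph is a natural next step.
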